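# Quadratic scaling in the number of iterations is optimal for quantum gradient descent on sparse convex polynomial models

Claude

*Autonomous unpublished manuscript*

**Quantum algorithms have been proposed that reproduce $T$ steps of gradient descent on a sparse, dissipative model with $n$ weights at cost $T\,\mathrm{polylog}(n)$ or $T^2\,\mathrm{polylog}(n)$. We determine the best possible exponent of $T$ when dissipation means that the Hessian is positive semidefinite everywhere. For sparse convex polynomial losses with bounded degree, coefficients and weight norm, a small learning rate and sparse initial data, the exponent of the quantum query complexity is exactly two. For every $\gamma>0$, a strongly convex quadratic loss with quartic weight decay can require $T^{2-\gamma}$ queries at constant precision, even though every iterate is close to a vector with one nonzero entry. Conversely, $O(T^{2+\gamma}\epsilon^{-5}\log n)$ queries give all final weights to precision $\epsilon$, with no comparison needed between nonlinearity and dissipation. If the terms of the loss need only have Lipschitz second derivatives, the exponent is exactly three.**

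Liu et al. [1] proposed to train sparse classical models on a quantum computer by combining Carleman linearization [2] with a linear system solver. Their cost is linear in $T$ for fully dissipative models and quadratic for almost dissipative ones. They suggest that a better solver could remove the quadratic overhead, and they ask for better criteria of dissipation. In their experiments, dissipation is judged by the signs of the Hessian eigenvalues.

This raises a definite question. Suppose that the Hessian test is passed perfectly, so that no negative eigenvalue occurs at any point. What does it then cost to follow the training?

Existing results do not answer this. Carleman algorithms have improved considerably [3, 4], but they assume that the nonlinearity is controlled by the stability of a linear part. The exponential lower bounds for nonlinear dynamics [2, 5] use trajectories that separate rapidly, which convex gradient descent does not allow. For quadratic losses, linear system solvers give a cost nearly linear in $T$. Orsucci and Dunjko [6] showed that a linear dependence on the condition number is necessary even for positive definite systems. We know of no published superlinear bound for convex gradient descent.

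We show that a convex polynomial nonlinearity costs one further factor of $T$, and no more, up to an arbitrarily small power. Our results concern deterministic gradient descent and count queries to the coefficients of the loss.

## I. Theorems

We absorb the learning rate into the loss $L$, so that
$$\theta_{t+1}=\theta_t-\nabla L(\theta_t).$$
A model is *sparse* if each term of $L$ involves a bounded number of weights and each weight occurs in a bounded number of terms. A query returns the terms that contain a given weight. The supplemental material contains the precise assumptions and all proofs.

**Theorem 1 (Informal).** *For every $\gamma>0$ there are sparse, strongly convex quartic models, with bounded coefficients and weight norm, on which estimating one coordinate of $\theta_T$ to constant precision takes $T^{2-\gamma}$ quantum queries.*

**Theorem 2 (Informal).** *Consider sparse convex polynomial models with bounded degree, coefficients and weight norm, a small learning rate, and sparse initial weights and gradient. For every $\gamma>0$, all coordinates of $\theta_T$ can be found to precision $\epsilon$ with $O(T^{2+\gamma}\epsilon^{-5}\log n)$ quantum queries.*

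**Theorem 3 (Informal).** *If the terms need only have Lipschitz second derivatives, both statements hold with exponent $3$ in place of $2$. The hard losses then have the penalty $|\theta_i|^3$ in place of $\theta_i^4$.*

The algorithm behind Theorem 2 works as follows.

- The quantum computer holds the velocity $\theta_{t+1}-\theta_t$, which evolves linearly once the Hessians are known.
- The Hessians are evaluated at a classical approximation of the weights. For convex polynomials, a coordinatewise accuracy of about $\sqrt t/T$ at step $t$ is enough.
- This approximation is maintained by downloading displacements over dyadic time intervals.

## II. Hiding a neural network in a convex loss

Here is the idea of Theorem 1. A weight of size $T^{-1/2}$ feels a quartic penalty within $T$ steps. A weight vector of bounded norm therefore has room for about $T$ nonlinear units.

We arrange these units into a network of constant depth that decodes one secret bit from about $T$ input bits. The encoding is chosen so that a quantum algorithm needs nearly $T$ queries to those bits. The output of the network appears in the minimizer of a convex function.

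Finally, each input bit is stored only as a bias of about $1/T$ in many random couplings. Gradient descent responds to all these biases at once. A query algorithm pays a further factor of about $T$ to resolve them.

## III. Conclusion and outlook

Positivity of the Hessian supports the exponent two announced in Ref. [1], and it supports no smaller exponent. The obstruction applies to every quantum algorithm, so a better linear solver cannot remove it. It persists when the Carleman matrix itself has no divergent mode (Corollary I.3).

The hard losses are constructed for the purpose, and typical models may be easier. We do not know whether the factors $T^{\pm\gamma}$ can be replaced by logarithms, or whether the gate count can match the query count.

---

# Supplemental material

## I. SETUP

### A. Assumptions on the model

The norm $\|\cdot\|$ is the Euclidean or operator norm. Fix constants $s$ and $q$.

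- *Sparsity.* The loss $L:\mathbb R^n\to\mathbb R$ is a sum of terms. Each term involves at most $q$ weights, and each weight occurs in at most $s$ terms. A query adds the list of terms containing weight $i$ to a register, and may be made in superposition over $i$.
- *Regularity.* In a **polynomial model**, each term is a monomial of degree at most $q$ with coefficient in $[-1,1]$. In a **smooth model**, each term is $C^2$ and has $1$-Lipschitz second partial derivatives on $[-2,2]^n$.
- *Dissipation and learning rate.* The loss is convex on $\mathbb R^n$, and $\nabla^2L\preceq I$ on $[-2,2]^n$.
- *Weights.* Both $\theta_0$ and some minimizer $\theta^*$ have norm at most $1/4$. The vectors $\theta_0$ and $\nabla L(\theta_0)$ are given as lists of their nonzero entries.

The task is to output $y$ with $\|y-\theta_T\|_\infty\le\epsilon$, with probability at least $2/3$. As usual, real numbers are available to as many digits as needed. For polynomial models, our oracle is equivalent, up to a constant factor, to sparse access to the matrices $F_\ell$ in the expansion $-\nabla L(\theta)=\sum_\ell F_\ell\theta^{\otimes\ell}$ of Ref. [1].

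The map $G(\theta)=\theta-\nabla L(\theta)$ is $1$-Lipschitz on the cube. Hence $\|\theta_t-\theta^*\|\le1/2$ for all $t$.

### B. Theorems

**Theorem I.1 (Lower bound).** *Let $p\in\{3,4\}$ and $\gamma>0$. There are $c>0$ and, for every large $T$, a family of losses*
$$L(\theta)=\tfrac12\theta^{\top}H\theta+\sum_i g_i|\theta_i|^p-f\theta_{\rm in},\qquad g_i\ge0,$$
*on $n=\mathrm{poly}(T)$ weights with the following properties.*

1. *The assumptions hold with $s=5$, $q=4$ and $\theta_0=0$. The models are polynomial for $p=4$ and smooth for $p=3$.*
2. *All coefficients have size at most $T^{-c}$, and $\nabla^2L\succeq I/T$ everywhere.*
3. *Every iterate is within $T^{-c}$ of a multiple of a fixed basis vector $e_{\rm out}$, and $|(\theta_T)_{\rm out}|\ge1/8$.*
4. *Finding the sign of $(\theta_T)_{\rm out}$ takes at least $T^{p/(p-2)-\gamma}$ quantum queries.*

**Theorem I.2 (Upper bound).** *For every $\gamma>0$ and $0<\epsilon\le1/4$, the task can be solved with $O(T^{2+\gamma}\epsilon^{-5}\log n)$ queries for polynomial models, and with $O(T^{3+\gamma}\epsilon^{-5}\log n)$ queries for smooth models. The constants depend only on $s,q,\gamma$.*

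The Carleman matrix $A$ of Ref. [1, Eqs. (II.8)–(II.14)] acts on $(\theta,\theta^{\otimes2},\dots)$. If $F_0=0$, it is block upper triangular, and its $j$-th diagonal block is the $j$-fold Kronecker sum of $F_1$.

**Corollary I.3 (No divergent modes).** *For every $\gamma>0$ there are $c>0$ and, for infinitely many $T$, strongly convex quartic polynomial models with $F_0=0$ and two further properties. All eigenvalues of $A$ lie in $(-1,0)$ at every truncation order up to $T^c$. Solving the task to precision $T^{-\gamma}$, or preparing the normalized state of $\theta_T$ to that trace distance, takes $T^{2-\gamma}$ queries.*

## II. LOWER BOUNDS

Fix $\rho\in(0,1/4)$, an odd integer $\ell\ge6/\rho$, and $d=\lceil\log_2(1/\rho)\rceil$. A large integer constant $K$ is chosen in Section II B. Asymptotic notation refers to $N\to\infty$ with these constants fixed.

We use Bernstein's inequality in the following form. If $f$ is a finite linear combination of exponentials $e^{i\omega t}$ with real $|\omega|\le\Omega$, and $|f|\le1$ on $\mathbb R$, then $|f^{(m)}|\le\Omega^m$.

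### A. An encoding that hides one bit

Let $\chi$ be a uniform sign and put $z_0=(\chi,\dots,\chi)\in\{\pm1\}^N$. For $j=1,\dots,d$ we generate a string $z_j$ of length $N_j=(\ell K)^jN$. Write $N'=N_{j-1}$ and $M=KN'$.

1. Draw a uniform matrix $U_j\in\{\pm1\}^{M\times N'}$.
2. Draw $x_1,\dots,x_\ell\in\{\pm1\}^{N'}$ uniformly, subject to their coordinatewise product being $z_{j-1}$.
3. Draw $b_k\in\{\pm1\}^M$ with independent entries and mean $\sin(U_jx_k/\sqrt{N'})$, where the sine acts coordinatewise. Put $z_j=(b_1,\dots,b_\ell)$.

Call the matrices *good* if each satisfies $\|U_j\|\le C\sqrt M$, with an absolute constant $C$, and
$$|\zeta^{\top}U_j\sigma|\le\sqrt{6am(a+m)\ln(3M)}\tag{II.1}$$
for all vectors $\zeta,\sigma$ with entries in $\{0,\pm1\}$ and with $a$ and $m$ nonzero entries, respectively.

The matrices are good with probability $1-o(1)$. The norm bound is standard. For (II.1), Hoeffding's inequality gives failure probability at most $2(3M)^{-3(a+m)}$ for each of at most $(3M)^{a+m}$ pairs.

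**Lemma II.1 (Hiding).** *Fix good matrices. If $g:\{\pm1\}^{N_d}\to[-1,1]$ has degree at most $N^{1-2\rho}$, then*
$$\mathbb E[g(z_d)\mid\chi=1]-\mathbb E[g(z_d)\mid\chi=-1]=o(1).$$

*Proof.* Put $R=N^{1-\rho}$. We claim that if $|g|\le1$ and $\deg g\le Q\le R$, then $\mathbb E[g(z_j)\mid z_{j-1}=z]$ is uniformly within $O(1/N)$ of a polynomial in $z$ of degree less than $Q^2/R$.

Each use of the claim squares the ratio $Q/R$. Starting from the ratio $N^{-\rho}$, after $d$ uses the degree is below $RN^{-\rho2^d}<1$. The claim therefore implies the lemma.

To prove the claim, first let $g$ depend on one block $b\in\{\pm1\}^M$, and extend it multilinearly. Its expectation given $x$ is
$$\bar g(x)=g\big(\sin(U_jx/\sqrt{N'})\big).$$
This function is bounded by $1$ on all of $\mathbb R^{N'}$. It is a combination of exponentials $\exp(i\zeta^{\top}U_jx/\sqrt{N'})$, where $\zeta\in\{0,\pm1\}^M$ has at most $Q$ nonzero entries.

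Let $S$ be a set of $m\ge Q^2/R$ coordinates. By (II.1), the frequencies of $\bar g$ along any direction $\sigma\in\{\pm1\}^S$ are at most
$$\Omega=O\Big(\sqrt{Qm(Q+m)\log N/N}\Big).$$
Polarization gives $\prod_{i\in S}\partial_i=\frac1{m!}\mathbb E_\sigma[\sigma^S\partial_\sigma^m]$, where $\sigma^S=\prod_{i\in S}\sigma_i$. Since $Q^2/m+Q\le2R$, Bernstein's inequality yields
$$\Big|\prod_{i\in S}\partial_i\,\bar g\Big|\le(e\Omega/m)^m\le\big(O(N^{-\rho}\log N)\big)^{m/2}\le N^{-\rho m/3}.$$
The Boolean Fourier coefficient $\Lambda_Sg=\mathbb E_x[x^S\bar g(x)]$ is an average of this mixed derivative, with the coordinates in $S$ uniform in $[-1,1]$. It obeys the same bound.

Now let $g$ depend on all $\ell$ blocks. Applying the linear functional $\Lambda_S$ to one block at a time gives
$$|\Lambda_S^{\otimes\ell}g|\le N^{-\ell\rho m/3}\le N^{-2m}.$$
The shares have density $\prod_i(1+z_i\prod_kx_{k,i})$ with respect to the uniform distribution, so
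$$\mathbb E[g(z_j)\mid z_{j-1}=z]=\sum_Sz^S\Lambda_S^{\otimes\ell}g.$$
The terms with $|S|\ge Q^2/R$ contribute at most $\sum_{m\ge1}(N'/N^2)^m=O(1/N)$. ∎

### B. A network that decodes it

Let $\psi$ be the inverse of $x\mapsto x+x|x|^{p-2}$. It is odd and $1$-Lipschitz. It is not a polynomial, since it is unbounded and grows sublinearly.

**Lemma II.2 (Decoding).** *For a suitable $K$, there is a network of width $O(N)$,*
$$\bar u_0=1,\qquad \bar u_k=\Psi_k(W_k\bar u_{k-1})\quad(1\le k\le d+3),$$
*whose scalar output is within $1/10$ of $\chi$ with probability at least $0.95$. Each $\Psi_k$ is either the identity or the coordinatewise map $x\mapsto\psi(\sqrt Nx)/\sqrt N$. The matrix $W_2$ equals $\operatorname{diag}(z_d)$. The other $W_k$ depend only on the $U_j$, have entries $O(N^{-1/2})$, and have norm $O(1)$ when the $U_j$ are good.*

*Proof.* We first build a product gate. For $\nu\in\mathbb R^\ell$, put
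$$c(\nu)=\sum_{\sigma\in\{\pm1\}^\ell}\sigma_1\cdots\sigma_\ell\,\psi\Big(\sum_k\nu_k\sigma_k\Big).$$
Since $\psi$ and $\ell$ are odd, $c(\nu)$ is twice the iterated central difference of $\psi$ at $\nu_1$ with steps $\nu_2,\dots,\nu_\ell$. By Fréchet's theorem, a continuous function whose differences of a fixed order all vanish is a polynomial. We can therefore fix $\nu$ with $c(\nu)\ne0$. The Lipschitz function
$$\Pi(x)=\frac1{c(\nu)}\sum_\sigma\sigma_1\cdots\sigma_\ell\,\psi\Big(\sum_k\nu_k\sigma_kx_k\Big)$$
equals $x_1\cdots x_\ell$ on $\{\pm1\}^\ell$, as the substitution $\sigma_k\mapsto\sigma_kx_k$ shows.

To decode level $j$, put
$$\hat x_k=\frac{U_j^{\top}b_k}{M\omega},\qquad \omega=\sin(N'^{-1/2})\cos^{N'-1}(N'^{-1/2})=\Theta(N'^{-1/2}),$$
and apply $\Pi$ coordinatewise to $(\hat x_1,\dots,\hat x_\ell)$. For a uniform sign vector $a$ and $x\in\{\pm1\}^{N'}$, we have $\mathbb E[a_i\sin(a^{\top}x/\sqrt{N'})]=\omega x_i$. Thus $\hat x_{k,i}$ has mean $x_{k,i}$ and variance at most $1/(M\omega^2)=O(1/K)$.

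Measure errors in the root-mean-square norm. Each decoder has expected error $O(K^{-1/2})$ on its exact input. For good matrices, its Lipschitz constant is $O(1)$. Both implied constants are independent of $K$. By Markov's inequality, a large $K$ makes the composition of the $d$ decoders recover $z_0$ to error $1/10$ with probability at least $0.95$.

Take $\bar u_1=N^{-1/2}(1,\dots,1)$ and $\bar u_2=z_d/\sqrt N$. The next $d$ layers store the values of $\psi$ used by the decoders, divided by $\sqrt N$. The last layer is the mean of the decoded $z_0$. The bounds on $W_k$ follow from $M\omega=\Theta(\sqrt N)$ and $\|U_j\|=O(\sqrt N)$. ∎

### C. From the network to a convex function

Put $\phi_k(u)=\frac12\|u\|^2$ on the linear layers, including layer $0$. On the nonlinear layers add $\frac1pN^{p/2-1}\sum_i|u_i|^p$. Then $\Psi_k=(\nabla\phi_k)^{-1}$. For a small constant $\lambda\le1/2$, define
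$$\Phi(u)=\sum_k\lambda^{2k}\phi_k(u_k)-\sum_{k\ge1}\lambda^{2k}\langle u_k,W_ku_{k-1}\rangle-u_0 .$$

**Lemma II.3 (Convexity).** *For sufficiently small $\lambda$ and good matrices, $\Phi$ is $\Omega(1)$-strongly convex, and its minimizer is within $1/20$ of $\bar u$.*

*Proof.* Let $\|W_k\|\le C$ for all $k$. The Hessian form in a direction $\Delta$ is at least $(1-2C\lambda)\sum_k\lambda^{2k}\|\Delta_k\|^2$. The minimizer satisfies
$$u_k=\Psi_k\big(W_ku_{k-1}+\lambda^2W_{k+1}^{\top}u_{k+1}\big),$$
where the first summand is $1$ for $k=0$ and the second is absent in the last layer.

Put $e=\max_k\|u_k-\bar u_k\|$. Each $\Psi_k$ is $1$-Lipschitz and $\|\bar u_k\|=O(1)$, so
$$\|u_k-\bar u_k\|\le C\|u_{k-1}-\bar u_{k-1}\|+O(\lambda^2)(1+e).$$
The depth is constant. Hence $e\le O(\lambda^2)(1+e)$, with an implied constant independent of $\lambda$. ∎

### D. Making the couplings sparse

Put $\mu=N^{1-p/2-\rho}$, and let $\mathcal N=\Theta(N)$ be the number of units. Let $X$ be the $\mathcal N\times\mathcal N$ matrix whose only nonzero blocks are $X_{k,k-1}=\mu\lambda^{2k}W_k$.

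Call $(i,j)$ a *data pair* if it corresponds to a diagonal entry of $W_2$. Put $\pi_{ij}=1/4$ for data pairs and $\pi_{ij}=1/(4\mathcal N)$ otherwise. All row and column sums of $\pi$ are at most $1/2$. Since $\mu\sqrt N\to0$, we have $|X_{ij}|\le\pi_{ij}$ for large $N$.

Give each unit a *sending tree* and a *collecting tree*. Both are complete binary trees with $D=2^h$ leaves, where $h=\lceil8\log_2N\rceil$. Each sending leaf of unit $j$ is independently wired to unit $i$ with probability $\pi_{ij}$, and is left unwired with the remaining probability. A wire from $j$ to $i$ carries an independent sign with mean $X_{ij}/\pi_{ij}$.

Wires arriving at $i$ are attached to distinct collecting leaves in a fixed order, and any excess is discarded. By Chebyshev's inequality, there is no excess with probability $1-O(N/D)$.

Each tree node $v$ has a variable $w_v$ and a residual $\xi_v$:

| Node $v$ | Residual $\xi_v$ |
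|---|---|
| Sending root of unit $j$ | $w_v-u_j$ |
| Other sending node | $w_v-w_{\rm parent}/\sqrt2$ |
| Collecting leaf wired to $v'$ with sign $\sigma$ | $w_v-\sigma w_{v'}$ |
| Unwired collecting leaf | $w_v$ |
| Other collecting node | $w_v-(w_{\rm left}+w_{\rm right})/\sqrt2$ |

Write $\xi=Bw-Eu$. The matrix $I-B$ has norm at most $1$ and its $(2h+2)$-th power vanishes, so $\|B^{-1}\|=O(h)$. Let $Pw$ list the collecting roots, and put $Y=PB^{-1}$. Define a diagonal matrix that does not depend on the signs:
$$\Gamma=(h+1)I+(2-D^{-1})\operatorname{diag}_i\Big(\sum_j\pi_{ij}\Big).$$

**Lemma II.4 (Concentration).** *For good matrices, with probability $1-o(1)$ over the wires and signs,*
$$\|YE-X\|+\|YY^{\top}-\Gamma\|=o(\mu).$$

*Proof.* For a sending node $v$ with $m_v$ leaves below it, let $S_v\in\mathbb R^{\mathcal N}$ list the sums of the signs on the wires from those leaves to each unit. When there is no excess, column $j$ of $YE$ is $S_v/D$ for the sending root $v$ of $j$.

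The column of $Y$ at a sending node is $S_v/\sqrt{m_vD}$. At a node of depth $k$ in the collecting tree of $i$, it is $2^{-k/2}e_i$. Therefore
$$YY^{\top}=(h+1)I+\sum_v\frac{S_vS_v^{\top}}{m_vD}.$$

We estimate these expressions under the independent wiring. The first has mean $X$, and each entry has variance at most $1/D$. In the second, the nodes with $m_v=m$ contribute the expectation
$$\frac1m\operatorname{diag}_i\Big(\sum_j\pi_{ij}\Big)+\Big(1-\frac1m\Big)XX^{\top}.$$
Summing over $m=1,2,4,\dots,D$ shows that the mean is within $O(h\mu^2)=o(\mu)$ of $\Gamma$.

Resampling one leaf changes an entry of the second expression by $O(h/D)$. By the Efron–Stein inequality, each entry has variance $O(Nh^2/D)$. The expected squared Frobenius deviations of both expressions are thus $O(h^2N^{-5})$. Since $\mu\ge N^{-2}$, Markov's inequality finishes the proof. ∎

Now define
$$V(u,w)=\mu\Big(\sum_k\lambda^{2k}\phi_k(u_k)-u_0\Big)+\tfrac12\|\xi\|^2-\langle u,Pw\rangle+\tfrac12\langle u,\Gamma u\rangle .$$
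After collecting equal monomials, every variable occurs in at most five terms, and all coefficients are $O(h)$. Given the wiring, the terms containing any one variable depend on at most one sign.

Use $Pw=Y\xi+YEu$ and complete the square. On the event of Lemma II.4, this gives
$$V=\mu\Phi(u)+\tfrac12\|B(w-Zu)\|^2+\langle u,Ju\rangle,\qquad\|J\|=o(\mu),\tag{II.2}$$
where $Z=B^{-1}(E+Y^{\top})$ has norm $O(h^2)$. Three consequences follow from (II.2) and Lemma II.3.

- The Hessian form of $V$ is at least $\Omega(\mu)\|\Delta u\|^2+\|B(\Delta w-Z\Delta u)\|^2$. In particular, $V$ is $\Omega(\mu h^{-4})$-strongly convex.
- The $u$-part of its minimizer is within $1/20+o(1)$ of $\bar u$.
- On the set $\{V\le0\}$, we have $\|u\|=O(1)$ and $\|w\|=O(h^2)$.

Call an instance *valid* if the matrices are good and the events of Lemmas II.2 and II.4 hold. For large $N$, this has probability at least $0.9$. In a valid instance, the output coordinate of the minimizer is within $1/5$ of $\chi$.

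### E. The query bound

**Lemma II.5.** *A quantum algorithm that finds $\chi$ with probability $2/3$ on every valid instance makes more than $N^{p/2-\rho}/24$ queries to $V$, for large $N$.*

*Proof.* Suppose that it makes $Q\le N^{p/2-\rho}/24=N^{1-2\rho}/(24\mu)$ queries. Fix good matrices. Given the wiring, the probability of answering $+1$ is a polynomial of degree at most $2Q$ in the signs, because each query raises the degree of the amplitudes by at most one [7]. It lies in $[0,1]$ for all signs, valid or not.

Give the signs on the wires of the $i$-th data pair an arbitrary mean $b_i\in[-1,1]$, and average over the wiring and all signs. The result is a polynomial $\mathcal P:[-1,1]^{N_d}\to[0,1]$ of degree at most $2Q$. In our instance $b=z_d\sin t_0$, where $\sin t_0=4\lambda^4\mu$ and $0<t_0\le2\mu$.

For a sign vector $z$, expand
$$\mathcal P(z\sin t)=\sum_k\mathcal P_k(z)\,t^k .$$
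The polynomial $\mathcal P_k$ has degree at most $k$ in $z$, and Bernstein's inequality gives $|\mathcal P_k(z)|\le(2Q)^k/k!$. For $k>N^{1-2\rho}$, the $k$-th term at $t=t_0$ is therefore at most $(e/6)^k$.

So the probability of answering $+1$ is within $o(1)$ of a bounded polynomial in $z_d$ of degree at most $N^{1-2\rho}$. By Lemma II.1, the algorithm succeeds with probability $1/2+o(1)$. This contradicts its success probability of at least $0.9\cdot\frac23=0.6$. ∎

*Proof of Theorem I.1.* Choose $N=\lfloor T^{1/(p/2-1+8\rho)}\rfloor$ and put $\delta=N^{-\rho}$. Set $\theta_{\rm out}=u_{\rm out}/6$, and let the other weights be $\delta$ times the remaining coordinates of $(u,w)$. For each valid instance, define $L(\theta)=\delta^5V(u,w)$.

All coefficients of $L$ are at most $\delta^2$ for large $N$, so $\nabla^2L\preceq I$ on the cube. The map $\theta\mapsto(u,w)$ increases lengths. Hence $L$ is strongly convex with modulus
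$$\Omega(\delta^5\mu h^{-4})\ge N^{1-p/2-7\rho}\ge N^\rho/T.$$

On $\{L\le0\}$, the weights other than $\theta_{\rm out}$ have total norm $O(\delta h^2)$. Thus $\|\theta^*\|\le1/5+o(1)$, and the assumptions hold. Gradient descent from $0$ stays in $\{L\le0\}$ and satisfies $\|\theta_T-\theta^*\|\le e^{-N^\rho}$. It follows that
$$\chi\cdot(\theta_T)_{\rm out}\ge2/15-o(1)\ge1/8.$$

Lemma II.5 now gives a lower bound $\Omega(T^a)$ with
$$a=\frac{p/2-\rho}{p/2-1+8\rho}.$$
This tends to $p/(p-2)$ as $\rho\to0$. ∎

*Proof of Corollary I.3.* Take $p=4$ and scale all coordinates equally, $\theta=\delta(u,w)$. Add a weight $a$ with initial value $1/4$. Replace the linear term $-\mu u_0$ of $V$ by $-4\mu au_0+C\mu a^2$, and multiply the loss by $\delta^5$. For a large constant $C$, the Hessian bound after (II.2) shows that the new loss is strongly convex. It is even, so its minimizer is $0$ and $F_0=0$.

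The Hessian at $0$ has eigenvalues in $(0,\delta^2)$. By triangularity, the eigenvalues of $A$ lie in $(-1,0)$ at all orders up to $\delta^{-2}$.

Run $T=\lceil h^6/(\delta^3\mu)\rceil=N^{1+4\rho+o(1)}$ steps. The loss stays $O(\delta^5\mu)$, so $a$ and $u_0$ stay $O(1)$. The weight $a$ therefore moves by at most $O(T\delta^5\mu)=O(\delta^2h^6)$.

If $a$ were frozen at $1/4$, the other weights would descend on $\delta^5V(\theta/\delta)$. This function has modulus $\Omega(\delta^3\mu h^{-4})$, so they would come within $o(\delta)$ of its minimizer. The motion of $a$ changes each step by $O(\delta^4\mu\cdot\delta^2h^6)$. Since the update is $1$-Lipschitz, the total change is $O(\delta^3h^{12})=o(\delta)$.

Hence $\chi\cdot(\theta_T)_{\rm out}\ge3\delta/4$, and precision $\delta/2$ reveals $\chi$. Given instead the normalized state to trace distance $\delta/2$, measuring $|a\rangle\langle{\rm out}|+|{\rm out}\rangle\langle a|$ on $O(\delta^{-2})$ copies reveals $\chi$. By Lemma II.5, either task needs $\Omega(N^{2-3\rho})$ queries. Taking $\rho$ small in terms of $\gamma$ completes the proof. ∎

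## III. A MATCHING QUANTUM ALGORITHM

In this section, the iterates are numbered from $1$.

### A. Algorithm description

Write $H[a,b]=\int_0^1\nabla^2L(a+\sigma(b-a))\,d\sigma$. Put $\alpha=c\epsilon^2/\log(2T)$ for a small constant $c$. Define the tolerances
$$\tau_t=\alpha\sqrt t/T\quad\text{(polynomial models)},\qquad\tau_t=\alpha/T\quad\text{(smooth models)}.$$
The algorithm stores classical vectors $y_t\in[-2,2]^n$. They define further vectors $x_t,v_t$ through $x_1=y_1=\theta_1$, $v_1=-\nabla L(\theta_1)$ and
$$x_{t+1}=x_t+v_t,\qquad v_{t+1}=(I-\hat H_t)v_t,\qquad\hat H_t=H[y_t,y_{t+1}].$$
A *dyadic interval* is a set $[a,a+l)$, where $l$ is a power of two and $a$ is a positive multiple of $l$.

> **Algorithm 1.** For $t=2,\dots,T$:
>
> 1. For each dyadic interval $[a,t)$, estimate $x_t-x_a$ to $\ell_\infty$ error $\tau_a/(2\log_2(2T))$, as described in Section III C.
> 2. Split $[1,t)$ into at most $2\log_2(2T)$ dyadic intervals. Add their estimates to $x_1$, and clip the coordinates to $[-2,2]$. The result is $y_t$.
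>
> Output $y_T$.

The displacements in step 1 depend only on $y_1,\dots,y_{t-1}$. If the estimates succeed and $x_t$ lies in the cube, then $\|y_t-x_t\|_\infty\le\tau_t$.

### B. Error bounds

Put $\mathcal E(z)=L(z)-L(\theta^*)$, and define the nested convex sets
$$\mathcal K_j=\{z:\|z\|\le2,\ \mathcal E(z)\le600/j\}.$$

**Lemma III.1 (Hessian bounds).** *The following hold for polynomial models.*

*(a) If $z,z'\in[-2,2]^n$ and $\|z-z'\|_\infty\le\tau\le j^{-1/2}$, then*
$$\pm\big(\nabla^2L(z')-\nabla^2L(z)\big)\preceq O(\tau\sqrt j)\,\big(\nabla^2L(z)+I/j\big).$$

*(b) If $a,b,z\in\mathcal K_j$, then $(a-b)^{\top}\nabla^2L(z)(a-b)=O(1/j)$.*

*Proof.* (a) Put $H(\sigma)=\nabla^2L(z+\sigma(z'-z)/\tau)$. Each row has $O(1)$ nonzero entries, and their second derivatives are bounded for $|\sigma|\le1$. Thus $H(\sigma)=H(0)+\sigma H'(0)+O(\sigma^2)$ in operator norm. Positivity at $\sigma=\mp j^{-1/2}$ gives
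$$\pm H'(0)\preceq\sqrt j\,H(0)+O(j^{-1/2})I.$$
Now take $\sigma=\tau$.

(b) The polynomial $\sigma\mapsto\mathcal E(z+\sigma(a-z))$ has degree at most $q$ and takes values in $[0,600/j]$ on $[0,1]$. By equivalence of norms on such polynomials, its second derivative at $0$ is $O(1/j)$. The same holds for $b$. Apply the triangle inequality for the seminorm defined by $\nabla^2L(z)$. ∎

**Lemma III.2 (Tracking).** *Let $t\le T$. If all estimates up to time $t$ succeed, then for every $j\le t$,*
$$\|x_j-\theta_j\|\le\epsilon,\qquad\|v_j\|\le12/j,\qquad\mathcal E(x_j)\le12/j.$$

*Proof.* Since $0\preceq\hat H_j\preceq I$, we have
$$v_j^{\top}\hat H_jv_j\le\|v_j\|^2-\|v_{j+1}\|^2.\tag{III.1}$$
In particular, the speeds do not increase from $\|v_1\|\le1/2$. The claim holds at $t=1$. Assume that it holds up to $t-1$.

*Location of the points.* Smoothness gives $\|\nabla L(x_{t-1})\|^2\le2\mathcal E(x_{t-1})$, and hence
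$$\mathcal E(x_{t-1}+v)\le2\mathcal E(x_{t-1})+\|v\|^2\qquad(\|v\|\le1).$$
Taking $v=v_{t-1}$ and $v=v_{t-1}+v_t$ shows that $x_t,x_{t+1}\in\mathcal K_{t-1}$. The usual convergence bound for gradient descent is $\mathcal E(\theta_k)\le1/(k-1)$. So for $j<t$, the set $\mathcal K_j$ contains $\theta^*$, the points $x_j,\dots,x_{t+1}$, and all $\theta_k$ with $k>j$.

*Accumulated force error.* Put $H_j=H[x_j,x_{j+1}]$ and $d_j=(H_j-\hat H_j)v_j$. Since $\nabla L(x_{j+1})-\nabla L(x_j)=H_jv_j$,
$$r_k:=v_k+\nabla L(x_k)=\sum_{j<k}d_j .$$
We claim that
$$\sum_{j<t}|\langle d_j,w_j\rangle|\le\beta:=\frac{\epsilon^2}{2T}\qquad\text{whenever }w_j\in\mathcal K_j-\mathcal K_j.\tag{III.2}$$
For smooth models, $\|d_j\|=O(\alpha/(Tj))$ and $\|w_j\|\le4$. This gives (III.2) for small $c$.

For polynomial models, put $S_j=H_j+I/j$ and $\|v\|_j^2=v^{\top}S_jv$. Averaging Lemma III.1(a) along the two segments gives
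$$\pm(H_j-\hat H_j)\preceq O(\alpha j/T)\,S_j.$$
In particular, $S_j\preceq2(\hat H_j+I/j)$. Lemma III.1(b) gives $\|w_j\|_j=O(j^{-1/2})$, so
$$|\langle d_j,w_j\rangle|=O(\alpha\sqrt j/T)\,\|v_j\|_j .$$
By (III.1), the indices $j<t$ in a block $[k,2k)$ satisfy $\sum\|v_j\|_j^2\le4\|v_k\|^2=O(k^{-2})$. By Cauchy–Schwarz, the block contributes $O(\alpha/T)$. There are $O(\log(2T))$ blocks, which proves (III.2) for small $c$.

*Position.* Put $e_k=x_k-\theta_k$. Then $e_{k+1}=G(x_k)-G(\theta_k)+r_k$. For $k<t$, inequality (III.2) gives
$$\|e_{k+1}\|^2\le\|e_{k+1}\|\|e_k\|+\beta .$$
Thus $\|e_{k+1}\|^2\le\|e_k\|^2+2\beta$, and $\|e_t\|\le\epsilon$.

*Speed.* Smoothness gives $\frac12\|v_k\|^2\le L(x_k)-L(x_{k+1})+\langle r_k,v_k\rangle$. Sum this from $a=\lceil t/2\rceil$ to $t$. By (III.2),
$$\sum_{k=a}^t\langle r_k,v_k\rangle=\sum_{j<t}\big\langle d_j,\;x_{t+1}-x_{\max(a,j+1)}\big\rangle\le\beta .$$
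Hence $\frac t4\|v_t\|^2\le\mathcal E(x_a)+\beta\le25/t$, so $\|v_t\|\le10/t$.

*Loss.* By convexity and (III.2),
$$\mathcal E(x_t)\le\langle r_t-v_t,x_t-\theta^*\rangle\le\beta+\|v_t\|\le12/t .$$
This closes the induction. ∎

### C. Linear system solvers and tomographic recovery

A circuit *encodes* a vector $z$ with $\|z\|\le1$ if the part of its output with all ancillas zero is $z$. We use three known tools.

- *Inversion* [8]. Let $W$ have $O(1)$ nonzero entries per row and column, each of size at most $1$, and let $\|W^{-1}\|=O(l)$. Then $W^{-1}/(Cl)$ can be block-encoded to error $\vartheta$ with $O(l\log(l/\vartheta))$ sparse-access queries.
- *Amplification* [8]. If $g\ge1$ and $g\|z\|\le1/2$, then $O(g\log(g/\vartheta))$ uses of an encoding of $z$ and its inverse encode $gz$ to error $\vartheta$.
- *Tomography* [9]. Given controlled use of a state-preparation circuit in dimension $n'$, $O(\tau^{-2}\log(n'/\vartheta))$ uses give an $\ell_\infty$ estimate of its amplitudes to error $\tau$, with failure probability $\vartheta$.

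*Proof of Theorem I.2.* Let $\tilde O$ hide factors $\log^{O(1/\gamma)}(T/\epsilon)$, and assume $\gamma\le1$. A row of $\hat H_j$ can be computed from $O(1)$ queries and the stored vectors $y_j,y_{j+1}$.

*Propagation.* For an interval $[a,b)$ of length $l$, introduce $3l$ time slots and put
$$W=I-\sum_{k<3l}|k+1\rangle\langle k|\otimes M_k .$$
Here $M_{l+1+i}=I-\hat H_{a+i}$ for $0\le i<l$, and all other $M_k$ are the identity. Each $M_k$ is a contraction, so $\|W^{-1}\|\le3l$.

Apply $W^{-1}$ to $v_a$ in uniform superposition over the first $l$ slots. The middle slots then hold $\sqrt l\,v_a,\dots,\sqrt l\,v_{b-1}$, and each of the last $l$ slots holds $\sqrt l\,v_b$. Project onto the uniform superposition of either group. With $\tilde O(l)$ queries and one use of an encoding of $gv_a$, we obtain an encoding of
$$gv_b/C\qquad\text{or}\qquad g(x_b-x_a)/(Cl).\tag{III.3}$$
For the second vector we omit the last $l$ slots, so that $y_b$ is not needed.

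*Normalization.* Let $\mathcal S(t)$ be the cost of encoding $tv_t/48$, which has norm at most $1/4$ by Lemma III.2. Since $v_1$ is known, $\mathcal S(1)=0$. Put $R=\lceil T^{\gamma/2}\rceil$ and $a=\lceil t/R\rceil$. Use (III.3) on $[a,t)$ and amplify by $Ct/a$. This gives
$$\mathcal S(t)/t\le\tilde O\big(\mathcal S(a)/a+R\big).$$
The recursion has depth $O(1/\gamma)$, and each level loses a fixed power of a logarithm. Therefore $\mathcal S(t)=\tilde O(tR)$. Implementation errors grow by at most $\mathrm{poly}(T/\epsilon)$, so inverse-polynomial accuracies in the subroutines suffice.

*Recovery.* Consider a dyadic interval $[a,a+l)$. Its displacement has norm at most $12l/a$. If this is below the tolerance in step 1, we use the estimate $0$. Otherwise, we apply tomography to the encoding of $a(x_{a+l}-x_a)/(48Cl)$, with failure probability $1/(10T)$. The cost is
$$\tilde O\Big(\frac{l^2}{a^2\tau_a^2}\cdot aR\Big)\log n .$$

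For powers of two $l\le k$, there are $k/l$ intervals of length $l$ with $a\in[k,2k)$. Together they cost at most $\tilde O(Rk/\tau_k^2)\log n$. Now $k/\tau_k^2$ equals $T^2/\alpha^2$ for polynomial models, and it is at most $T^3/\alpha^2$ for smooth models. Summing over the $O(\log^2T)$ pairs $(k,l)$ gives the stated query bounds.

There are at most $2T$ intervals, so all estimates succeed with probability at least $4/5$. In that case $\|y_T-\theta_T\|_\infty\le\tau_T+\epsilon\le2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

## IV. OTHER COMMENTS

### A. The relationship to Ref. [1]

Ref. [1, Eq. (II.105)] treats two conditions as interchangeable: that every eigenvalue $a$ of $A$ satisfies $|1+a|<1$, and that $\|I+A\|<1$. They differ because $A$ need not be normal. Corollary I.3 shows that the eigenvalue condition alone cannot give a cost $T^{2-\gamma}\,\mathrm{poly}(\log n,1/\epsilon)$ for any $\gamma>0$. It does not contradict a linear bound under the norm condition.

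### B. Convex minimization

In Theorem I.1, $\theta_T$ is within $o(1)$ of the minimizer, and the condition number $\kappa$ on the cube is at most $T$. Finding the minimizer of a sparse convex quartic to constant precision can therefore require $\kappa^{2-\gamma}$ queries, compared with the linear bound for quadratics [6]. Recent quantum lower bounds for convex optimization [10] use oracles for the whole function or gradient. Such oracles cannot give a superlinear bound here, since $T$ full gradients suffice to run $T$ steps.

### C. Origins of the techniques

The recursion in Lemma II.1 is modeled on the hardness amplification of Bun and Thaler [11]. Hiding correlations behind a dense linear map, and differentiating the acceptance polynomial, are ideas from work on Forrelation [12]. The cost of resolving a small bias goes back to Nayak and Wu [13], and a majority reduction is also used in Ref. [6].

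Geometric layer weights as in Section II C appear in Xie and Seung [14]. The counterterm $\Gamma$ follows the idea of perturbative gadgets [15]. Lemma III.1(a) is an $\ell_\infty$ form of an inequality of Nesterov [16], and padded history systems are due to Berry [17]. Alternating quantum evolution with classical downloads is already proposed in Ref. [1].
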